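# Hedging with Finitely Many Trades in the Black-Scholes Market: Exact Loss Exponents and Singular Pricing Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The writer of a claim in a Black-Scholes market chooses his trading dates freely, keeps his wealth bounded below, and makes a finite number $N$ of trades. We show that three problems lead to one price: almost sure superhedging subject to $E\{e^{\lambda N}\}<\infty$; keeping the probability of a loss below $e^{-\lambda n}$ with $n$ trades, as $n\to\infty$; and exponential utility pricing with risk aversion $K$ and a fee $\lambda/K$ per trade, as $K\to\infty$. For one risky asset and bounded uniformly continuous functionals of the log-price path, this price is the largest expectation over the martingale laws whose volatility stays in an explicit band. These laws are restrictions of finitely additive martingale measures of the original model. For a call or put sold at an implied variance $a>1$ times the true variance, the least loss probability with $n$ trades and nonnegative wealth is $e^{-nJ(a)+o(n)}$, where $J(a)=\max_s\{\log\cosh s-s^2/(2a)\}$. For several assets and bounded uniformly continuous functions of finitely many linear statistics of the log-prices, the price solves a fully nonlinear parabolic equation.

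**Keywords:** superhedging, quantile hedging, stopping times, large deviations, uncertain volatility, fixed transaction costs, finitely additive measures

**AMS Classification:** 91G20, 90C15, 60G40, 60F10, 49L25

## 1. Introduction

The Black-Scholes hedge replicates a claim exactly, but it trades at every instant. A writer who can trade only finitely often faces an incomplete market even when the model is correct. King and Korf [18] treated the writer's problem in discrete time as a stochastic program, and found that his price is attained by a martingale measure which may be only finitely additive. Two of the tasks they left were to carry the theory to continuous time, with finitely many trading dates not fixed in advance, and to explain the singular component of the pricing measure.

Most of what is known about hedging with $n$ trades concerns the typical size of the error, cf. Bertsimas, Kogan and Lo [5] and Gobet and Temam [15]. Martini and Patry [21] let the dates be stopping times. Fukasawa [13] found the sharp asymptotic bound on the mean square error over such dates, and Gobet and Landon [14] obtained almost sure bounds on its quadratic variation for several assets. These results do not determine the writer's price, which depends on the rare paths along which the hedge fails.

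Rare paths govern the limits of high risk aversion, studied under proportional costs by Barles and Soner [3] and Hynd [16]. The work closest to ours is that of Cohen and Dolinsky [6] and Dolinsky and Zhang [9]; see also Dolinsky [8]. For the Bachelier model with $n$ equidistant dates and risk aversion of order $n$, they obtain a volatility control problem penalized by specific relative entropy. Fixed costs at a fixed risk aversion are treated by Altarovici, Muhle-Karbe and Soner [1].

The goal of this paper is to solve the writer's problem with freely chosen dates, in the regime where losses are exponentially rare or excluded altogether. The market is the Black-Scholes market with constant coefficients, and $N$ is the number of trades. For each $\lambda>0$ we show that a single number is

- the infimum of the capitals that superhedge the claim almost surely with $E\{e^{\lambda N}\}<\infty$;
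- the capital at which the least loss probability with $n$ trades passes from above to below $e^{-\lambda n}$, as $n\to\infty$;
- the limit of the exponential utility price with risk aversion $K$ and a fee $\lambda/K$ per trade, as $K\to\infty$.

Wealth must be nonnegative in the first two problems and bounded below in the third.

With one risky asset of volatility $\sigma$, the result covers every nonnegative, bounded, uniformly continuous functional of the log-price path. The number is then the *uncertain volatility price* of Avellaneda, Levy and Parás [2] and Lyons [20], for the variance band $\{a\sigma^2: J(a)\le\lambda\}$, where

$$
J(a):=\begin{cases}\displaystyle\max_{s\ge0}\Big\{\log\cosh s-\frac{s^2}{2a}\Big\}&\text{if } a\ge1,\\[2ex] \displaystyle\max_{0\le s<\pi/2}\Big\{\log\cos s+\frac{s^2}{2a}\Big\}&\text{if } 0<a\le1.\end{cases}\tag{1}
$$

This is the Cramér transform, evaluated at $1/a$, of the Brownian exit time from $(-1,1)$. Kusuoka [19] derived a volatility band from transaction costs in a limit of binomial models. In our first problem no limit is taken. The model is fixed and its volatility is known, and the band comes from an integrability condition on $N$ alone.

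As a consequence, a call or put sold at implied volatility $\sigma_{\rm imp}>\sigma$ has least loss probability

$$\exp\big(-nJ(\sigma_{\rm imp}^2/\sigma^2)+o(n)\big)$$

with $n$ trades and nonnegative wealth, whatever the strike, the maturity and the drift. With several assets we treat nonnegative, bounded, uniformly continuous functions of finitely many linear statistics of the log-prices. The price then solves the Black-Scholes equation with the trace replaced by a nonlinear function $G_\lambda$. We know of no earlier determination of these prices or exponents.

Section 2 states the three problems. Section 3 defines $G_\lambda$ by an optimal stopping problem for one holding period, proves a duality theorem for it, and computes it for one asset. Section 4 solves the pricing equation by Ishii's form of Perron's method [17], using functions that can be verified along paths, in the spirit of Bayraktar and Sîrbu [4].

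Section 5 turns primal solutions of the stopping problem into a superhedge, which trades faster as the writer's surplus shrinks. Section 6 turns dual solutions into a bound valid for all strategies. There the dual solution acts as a corrector, as in Evans [10] and in [3]. Section 7 proves the pricing theorem, and Section 8 identifies the pricing measures for one asset.

## 2. The Writer's Problems

Let $W$ be a $d$-dimensional Brownian motion on $(\Xi,\mathcal F,P)$, with augmented filtration $\mathcal F_t$, and fix a horizon $T$. The numeraire is identically one. The discounted prices of the risky assets are

$$Z^i_t=Z^i_0\exp(Y^i_t),\qquad Y_t=bt+\sigma W_t,$$

where $Z_0^i>0$, $b\in\mathbb R^d$ and $\sigma$ is an invertible matrix. The returns $dZ^i/Z^i$ are the components of $\sigma(dW+\nu\,dt)$ for a constant vector $\nu$. Let $\tilde P\sim P$ be the measure on $\mathcal F_T$ under which $\tilde W_t:=W_t+\nu t$ is a Brownian motion. A star denotes transposition.

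A *strategy* consists of stopping times $0=\tau_0\le\tau_1\le\dots\le T$ and $\mathcal F_{\tau_k}$-measurable portfolios $\theta_k\in\mathbb R^d$, such that the *number of trades*

$$N:=\#\{k:\tau_k<T\}$$

is almost surely finite. One trade may involve all the assets. The wealth generated from the initial capital $V_0$ is

$$V_t=V_0+\sum_k\theta_k\cdot(Z_{\tau_{k+1}\wedge t}-Z_{\tau_k\wedge t}).$$

If $V$ is bounded below, it is a $\tilde P$-supermartingale.

Let $F\ge0$ be a claim payable at $T$, and let $\lambda>0$. The *writer's pricing problem* is

$$\text{Minimize } V_0\quad\text{subject to}\quad V\ge0,\quad V_T\ge F\ \ P\text{-a.s.},\quad E\{e^{\lambda N}\}<\infty.\tag{$\mathcal P_\lambda$}$$

For given $V_0\ge 0$, the *writer's loss problem* is the quantile hedging problem of Föllmer and Leukert [12] with a limit on the number of trades:

$$\text{Minimize } P(V_T<F)\quad\text{subject to}\quad V\ge0,\quad N\le n.\tag{$\mathcal P_n$}$$

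The *writer's utility problem*, with risk aversion $K$ and a fee $\lambda/K$ per trade, is

$$\text{Minimize } \frac1K\log E\{e^{K(F-V_T)+\lambda N}\}\quad\text{subject to}\quad V_0=0,\quad V\text{ bounded below}.\tag{$\mathcal P_K$}$$

Denote the three infima by $\pi_\lambda(F)$, $p_n(V_0)$ and $c_K(F)$. The utility indifference price is $c_K(F)-c_K(0)$.

**Definition 2.1.** *A number $\Pi$ is the $\lambda$-price of $F$ if*

(a) $\pi_\lambda(F)=\Pi$;

(b) *$e^{\lambda n}p_n(V_0)\to0$ for $V_0>\Pi$, and $e^{\lambda n}p_n(V_0)\to\infty$ for $0\le V_0<\Pi$;*

(c) *$c_K(F)\to\Pi$ as $K\to\infty$.*

To *liquidate* at a stopping time is to hold only cash from then on. This adds at most one trade. Liquidation at $\tau_{n-1}$ leaves at most $n$ trades and changes nothing on $\{N<n\}$. Hence every strategy with $V\ge0$ and $V_T\ge F$ gives

$$p_n(V_0)\le P(N\ge n).\tag{2}$$

A claim is of *finite type* if $F=f(X_T)$, where $f:\mathbb R^m\to\mathbb R$ is bounded and uniformly continuous and

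$$X_t:=\int_0^tA(s)\,dY_s$$

for a smooth function $A:\mathbb R\to\mathbb R^{m\times d}$. The choice $A=I$ gives European claims such as basket puts, and $A(s)=(1-s/T)I$ gives claims on geometric averages.

## 3. Duality for a Single Trade

Let $\mathcal T$ be the set of stopping times $\rho$, regarded as functionals of the Brownian path, for which $\rho+\sup_{t\le\rho}|W_t|$ is bounded. For $z\in\mathbb R^d$, a symmetric matrix $\Gamma$ and $\kappa\in\mathbb R$, put

$$\xi_t=\xi_t(z,\Gamma,\kappa):=z\cdot W_t+\tfrac12W_t\cdot\Gamma W_t-\kappa t.$$

Up to scale, this is the writer's loss over one holding period when his position misses the delta by $z$, the claim has gamma $\Gamma$, and its value decays at rate $\kappa$. Define

$$G_\lambda(\Gamma):=\inf\big\{\kappa\ \big|\ E\{e^{\xi_\rho(z,\Gamma,\kappa)}\}<e^{-\lambda}\text{ for some }z\in\mathbb R^d,\ \rho\in\mathcal T\big\}.\tag{3}$$

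The set in (3) is open and contains, with any $\kappa$, all larger numbers. It is nonempty, as one sees by taking any positive $\rho\in\mathcal T$ and letting $\kappa\to\infty$.

The dual variables are the smooth functions $U$ on $\mathbb R^d$ that are constant outside a compact set and satisfy $1\le U<e^\lambda$. Call this class $\mathcal U_\lambda$, and let

$$L_\Gamma U(z):=\tfrac12\operatorname{tr}(\Gamma^2\nabla^2U(z))+\Gamma z\cdot\nabla U(z)+\tfrac12(|z|^2+\operatorname{tr}\Gamma)U(z).$$

**Theorem 3.1.** *The function $G_\lambda$ is finite, continuous, nondecreasing and positively homogeneous, and*

$$G_\lambda(\Gamma)=\sup_{U\in\mathcal U_\lambda}\ \min_{z\in\mathbb R^d}\frac{L_\Gamma U(z)}{U(z)}.\tag{4}$$

**Proof.** Fix $\Gamma$ and write $\tilde G_\lambda$ for the right side of (4). The choice $U\equiv1$ shows that $\tilde G_\lambda\ge\kappa_0:=\frac12\operatorname{tr}\Gamma$. If $U\in\mathcal U_\lambda$ and $L_\Gamma U\ge\kappa U$, then $e^{\xi_t}U(z+\Gamma W_t)$ is a local submartingale by Itô's formula. Hence $e^\lambda E\{e^{\xi_\rho}\}\ge1$ for all $z$ and $\rho\in\mathcal T$. This proves $\tilde G_\lambda\le G_\lambda(\Gamma)$.

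Next we show that $\tilde G_\lambda$ is right-continuous in $\lambda$. Let $\lambda'>\lambda$ and $1+s:=(e^{\lambda'}-1)/(e^\lambda-1)$. Suppose $U\in\mathcal U_{\lambda'}$ satisfies $L_\Gamma U\ge\kappa U$ with $\kappa\ge\kappa_0$. Then $(U+s)/(1+s)\in\mathcal U_\lambda$, and

$$(L_\Gamma-\kappa_0)(U+s)\ge(\kappa-\kappa_0)U\ge\frac{\kappa-\kappa_0}{1+s}(U+s).$$

Thus $\tilde G_{\lambda'}-\kappa_0\le(1+s)(\tilde G_\lambda-\kappa_0)$. To obtain (4) it now suffices to prove that $\kappa:=G_\lambda(\Gamma)$ satisfies $\kappa\le\tilde G_{\lambda+6\eta}$ for every $\eta>0$.

Let $g(y):=\exp(\frac12y\cdot\Gamma y)$ and

$$u(y):=\inf_{\rho\in\mathcal T}E\{e^{-\kappa\rho}g(y+W_\rho)\}=g(y)\inf_{\rho\in\mathcal T}E\{e^{\xi_\rho(\Gamma y,\Gamma,\kappa)}\}.$$

Since $\kappa$ does not belong to the open set in (3), we have $e^{-\lambda}g\le u\le g$. The function $u$ is upper semicontinuous, and

$$u(y)\le E\{e^{-\kappa\rho}u(y+W_\rho)\}\qquad\text{for all }\rho\in\mathcal T.\tag{5}$$

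Indeed, let $\bar u>u$ be continuous. Each point has a neighborhood on which a single stopping time achieves a value below $\bar u$, and finitely many such neighborhoods cover the range of $y+W_\rho$. Continuing after $\rho$ with these stopping times gives (5) with $\bar u$ on the right. Then let $\bar u$ decrease to $u$.

Inequality (5) passes to the convolution $u_\varepsilon$ of $u$ with a mollifier of radius $\varepsilon$. Dynkin's formula then gives $\frac12\Delta u_\varepsilon\ge\kappa u_\varepsilon$. Both $u_\varepsilon$ and $g$ are invariant under translations by $\ker\Gamma$. We can therefore write $u_\varepsilon(y)=g(y)U_1(\Gamma y)$, where $U_1(z)$ is smooth and depends only on the orthogonal projection $z'$ of $z$ onto the range of $\Gamma$. Direct calculation gives

$$\tfrac12\Delta u_\varepsilon(y)=g(y)(L_\Gamma U_1)(\Gamma y),\qquad L_\Gamma U_1(z)=L_\Gamma U_1(z')+\tfrac12|z-z'|^2U_1(z).$$

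So $L_\Gamma U_1\ge\kappa U_1$ on $\mathbb R^d$.

It remains to make $U_1$ constant at infinity. Let $\chi$ be smooth, equal to $e^{-\lambda-3\eta}$ for $|z|\le1$, equal to $e^{3\eta}$ for $|z|\ge2$, and between these values elsewhere. Put $U_2(z):=\chi(z/R)$. For large $R$ the term $\frac12|z|^2U_2$ dominates, so that $L_\Gamma U_2\ge\kappa U_2$ for $|z|\ge R$. Fix such an $R$, and take $\varepsilon$ so small that $e^{-\lambda-\eta}\le U_1\le e^\eta$ for $|z|\le3R$.

Let $M(a_1,a_2):=\int\max(sa_1,a_2)\,\varrho(s)\,ds$, where $\varrho$ is a smooth probability density with mean one and support in $[e^{-\eta},e^\eta]$. On $(0,\infty)^2$ the function $M$ is smooth, convex, nondecreasing and positively homogeneous. It lies between $\max(a_1,a_2)$ and $e^\eta\max(a_1,a_2)$, and it equals $\max(a_1,a_2)$ when $|\log(a_1/a_2)|\ge\eta$.

Define $U:=M(U_1,U_2)$ for $|z|\le3R$ and $U:=U_2$ elsewhere. Then $U=U_1$ for $|z|\le R$ and $U=e^{3\eta}$ for $|z|\ge2R$. In between, convexity and Euler's identity give

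$$L_\Gamma U\ge\partial_1M\,L_\Gamma U_1+\partial_2M\,L_\Gamma U_2\ge\kappa U.$$

Since $e^{\lambda+\eta}U\in\mathcal U_{\lambda+6\eta}$, this proves (4).

By (3), $G_\lambda$ is nondecreasing and upper semicontinuous, and it is homogeneous by Brownian scaling. For fixed $U$, the quotient $L_\Gamma U/U$ is continuous in $\Gamma$ uniformly in $z$. So (4) shows that $G_\lambda$ is also lower semicontinuous. □

For one asset the problem can be solved explicitly. The function $J$ in (1) is continuous. It decreases strictly from $\infty$ to $0$ on $(0,1]$ and increases strictly to $\infty$ on $[1,\infty)$. Let $a_-(\lambda)<1<a_+(\lambda)$ be the two solutions of $J(a)=\lambda$.

**Theorem 3.2.** *If $d=1$, then $G_\lambda(\gamma)=\frac12\max\{a\gamma\mid a_-(\lambda)\le a\le a_+(\lambda)\}$.*

**Proof.** By homogeneity we may assume $\gamma=\pm1$. If $\gamma=1$, let $a>1$ and $C(y):=\cosh(\sqrt a\,y)$. If $\gamma=-1$, let $0<a<1$ and $C(y):=\cos(\sqrt a\,y)$ for $\sqrt a|y|<\pi/2$. With $\kappa:=\gamma a/2$ we have $\frac12C''=\kappa C$ in both cases. In view of (3), it suffices to show that

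$$\inf_{z,\rho}E\{e^{\xi_\rho(z,\gamma,\kappa)}\}=e^{-J(a)}.$$

Put $g(y):=e^{\gamma y^2/2}$ and $\ell:=\log(C/g)$. The derivative $\ell'$ is strictly concave for $y>0$, with $\ell'(0)=0$ and $\ell''(0)>0$, and $\ell\to-\infty$ at the end of its domain. Hence $\ell$ increases from $0$ to its maximum $J(a)$, which it attains at some $r>0$.

The exit time $\rho$ from $(-r,r)$ satisfies $E\{e^{-\kappa\rho}\}=1/C(r)$. With $z=0$, the stopping times $\rho\wedge k$ therefore give the value $g(r)/C(r)=e^{-J(a)}$ in the limit $k\to\infty$.

For the converse, let $u:=e^{-J(a)}C$ on $[-r,r]$ and $u:=g$ elsewhere. This function is $C^1$ and piecewise $C^2$, and $e^{-J(a)}g\le u\le g$. Since $g-e^{-J(a)}C$ has the minimum value $0$ at $r$, we have $\frac12g''(r)\ge\kappa g(r)$. As $g''/g=\gamma+y^2$ increases with $|y|$, it follows that $\frac12u''\ge\kappa u$ almost everywhere. Therefore

$$E\{e^{-\kappa\rho}g(y+W_\rho)\}\ge u(y)\ge e^{-J(a)}g(y)\qquad\text{for all }\rho\in\mathcal T.$$

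This is the required bound for $z=\gamma y$. □

## 4. The Pricing Equation

Fix $A$ and a bounded uniformly continuous $f$, of any sign. We work on the strip $\Sigma:=(-1,T]\times\mathbb R^m$, and open sets and boundaries are taken relative to $\Sigma$. The *delta* and *gamma* of a smooth function $\varphi(t,x)$ are

$$\delta\varphi:=A^*\nabla\varphi,\qquad\Gamma\varphi:=\sigma^*\big(A^*\nabla^2\varphi\,A-\operatorname{diag}(\delta\varphi)\big)\sigma.$$

By Itô's formula,

$$d\varphi(t,X_t)=\big(\partial_t\varphi+\tfrac12\operatorname{tr}\Gamma\varphi\big)dt+\delta\varphi\cdot\sigma(dW+\nu\,dt).\tag{6}$$

The Black-Scholes equation is thus $\partial_tv+\frac12\operatorname{tr}\Gamma v=0$. Our pricing equation is

$$\partial_tv+G_\lambda(\Gamma v)=0,\qquad v(T,\cdot)=f.\tag{7}$$

Solutions are understood in the viscosity sense, a subsolution satisfying "$\ge0$". The comparison principle is standard, and we recall its proof.

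**Lemma 4.1.** *Let $u$ be a bounded upper semicontinuous subsolution and $u'$ a bounded lower semicontinuous supersolution, with $u(T,\cdot)\le f\le u'(T,\cdot)$. Then $u\le u'$.*

**Proof.** Write $G_\lambda(\Gamma v)=H(t,\nabla v,\nabla^2v)$. The function $H$ is continuous, and nondecreasing in its last argument. Suppose $u>u'$ somewhere, and maximize

$$u(t,x)-u'(t,y)-\tfrac\alpha2|x-y|^2-\varepsilon(|x|^2+|y|^2)-\beta/(t+1).$$

For small $\beta$ and $\varepsilon$ the maximum exceeds a fixed positive number. Since $f$ is uniformly continuous, it is not attained at $t=T$ once $\alpha$ is large, independently of $\varepsilon$. The parabolic theorem on sums [7, Theorem 8.3] gives matrices $M\le M'$ of norm at most $3\alpha$ such that, with $q:=\alpha(x-y)$,

$$\beta/(T+1)^2\le H(t,q+2\varepsilon x,M+2\varepsilon I)-H(t,q-2\varepsilon y,M'-2\varepsilon I).$$

As $\varepsilon\to0$, the vector $q$ stays bounded and $\varepsilon x,\varepsilon y\to0$. The right side therefore has nonpositive upper limit, a contradiction. □

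The solution of (7) need not be smooth, so we approximate it by finitely many smooth pieces. A *chart* is a pair $(\varphi,O)$, where $O\subset\Sigma$ is open and $\varphi$ is smooth on $\Sigma$ and bounded together with each of its derivatives. It is an *upper chart* if, for some $z\in\mathbb R^d$ and $\rho\in\mathcal T$,

$$\sup_{(t,x)\in O}E\big\{\exp\xi_\rho\big(z,\Gamma\varphi(t,x),-\partial_t\varphi(t,x)\big)\big\}<e^{-\lambda}.\tag{8}$$

It is a *lower chart* if, for some $U\in\mathcal U_\lambda$,

$$\inf_{(t,x)\in O,\ z\in\mathbb R^d}\Big\{\partial_t\varphi(t,x)+\frac{L_{\Gamma\varphi(t,x)}U(z)}{U(z)}\Big\}>0.\tag{9}$$

By (3) and (4), the quantity $\partial_t\varphi+G_\lambda(\Gamma\varphi)$ is negative on an upper chart and positive on a lower chart. Conversely, if it is negative (positive) at a point, then $\varphi$ is an upper (lower) chart on a neighborhood of that point.

**Definition 4.2.** *An upper system is a finite family of upper charts $(\varphi_j,O_j)$ covering $\Sigma$ whose envelope*

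$$w(t,x):=\min\{\varphi_j(t,x)\mid(t,x)\in O_j\}$$

*satisfies $w(T,\cdot)\ge f$ and, for some $\eta>0$, $\varphi_j\ge w+\eta$ on $\partial O_j$ for every $j$. A lower system is defined in the same way from lower charts, with the maximum as envelope, $w(T,\cdot)\le f$, and $\varphi_j\le w-\eta$ on $\partial O_j$.*

An envelope is unchanged if each $O_j$ is replaced by its closure, so it is continuous. Upper envelopes are supersolutions, since a test function touching $w$ from below also touches a minimizing $\varphi_j$. Likewise lower envelopes are subsolutions. The union of two upper systems is an upper system, whose envelope is the minimum of the two envelopes.

**Theorem 4.3.** *Equation (7) has a unique bounded continuous solution $v$. It is the pointwise infimum of the upper envelopes and the pointwise supremum of the lower envelopes.*

**Proof.** Let $\tilde f$ be smooth with bounded derivatives and $f\le\tilde f\le f+\varepsilon$. For large $C$, the function $\tilde f+C(T-t)$ is an upper chart on all of $\Sigma$, and $\tilde f-\varepsilon-C(T-t)$ is a lower chart with $U\equiv1$. So systems of both kinds exist.

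Let $\overline v$ be the infimum of the upper envelopes and $\underline v$ the supremum of the lower ones. They are upper and lower semicontinuous respectively, and both equal $f$ at $T$. Lemma 4.1, applied to envelopes, gives $\underline v\le\overline v$, so both are bounded.

Suppose $\overline v$ is not a subsolution. Then there is a smooth $\psi$, which we may take compactly supported, such that $\overline v-\psi$ has a strict local maximum $0$ at a point $(t_0,x_0)$ with $t_0<T$ where $\partial_t\psi+G_\lambda(\Gamma\psi)<0$. Choose a small ball $O$ around this point, with closure in $\{-1<t<T\}$, such that $(\psi,O)$ is an upper chart and $\overline v<\psi$ on $\partial O$.

By compactness, a finite union of upper systems has envelope $w\le\psi-2\eta$ on $\partial O$, for some $\eta>0$. Adding the chart $(\psi-\eta,O)$ gives an upper system whose envelope is below $\overline v$ at $(t_0,x_0)$. This is impossible.

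Thus $\overline v$ is a subsolution, and in the same way $\underline v$ is a supersolution. Lemma 4.1 gives $\overline v\le\underline v$, and also uniqueness. □

## 5. Superhedging with Finitely Many Trades

The next strategy makes each holding period proportional to the writer's surplus. The surplus then changes by small factors and never reaches zero, and a negative power of it controls the number of trades.

**Theorem 5.1.** *If $V_0>v(0,0)$, there are a strategy and constants $C$ and $\lambda'>\lambda$ such that $V_t\ge v(t,X_t)$ for all $t\le T$ and $P(N>k)\le Ce^{-\lambda'k}$ for all $k$.*

**Proof.** Choose an upper system with $w(0,0)<V_0$. Let $(z_j,\rho_j)$ satisfy (8) for the $j$th chart. There is a $\beta>0$ such that all the expectations in (8) are at most $e^{-\lambda-2\beta}$. Let $C_0>0$ bound all the $|\varphi_j|$, and let $\varepsilon>0$ be small. The constants in $O(\cdot)$ depend only on the market, on $A$ and on the system.

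Suppose that $s:=\tau_k<T$ and that the surplus $D_k:=V_s-w(s,X_s)$ is positive. If $D_k\ge2C_0$, the writer liquidates and we set $\tau_{k+1}:=T$. His wealth is then at least $C_0\ge w\ge v$ until $T$.

Otherwise, let $j$ be the first chart attaining $w(s,X_s)$, and put

$$r:=\sqrt{\varepsilon D_k},\qquad B_u:=(W_{s+r^2u}-W_s)/r.$$

Then $B$ is a Brownian motion independent of $\mathcal F_s$. Choose $\theta_k$ so that the amounts $\theta^i_kZ^i_s$ invested are the components of

$$\delta\varphi_j(s,X_s)-r(\sigma^*)^{-1}z_j.$$

Let $\tau_{k+1}$ be the earliest of $s+r^2\rho_j(B)$, the exit time of $(t,X_t)$ from $O_j$, and $T$.

For $t=s+r^2u\le\tau_{k+1}$, both $u$ and $B_u$ are bounded. We have $Y_t-Y_s=r\sigma B_u+O(r^2)$, and integration by parts gives $X_t-X_s=A(s)(Y_t-Y_s)+O(r^3)$. Expanding $V$ and $\varphi_j$ to second order in $Y_t-Y_s$, we obtain

$$V_t-\varphi_j(t,X_t)=D_k-r^2\xi_u+O(r^3)=D_k\big(1-\varepsilon\xi_u+O(\varepsilon^{3/2})\big).\tag{10}$$

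Here $\xi_u$ is formed from $B$, with the parameters $(z_j,\Gamma\varphi_j,-\partial_t\varphi_j)$ evaluated at $(s,X_s)$. It is uniformly bounded for $u\le\rho_j$.

For small $\varepsilon$, the right side of (10) lies between $D_k/2$ and $2D_k$. Consequently $V_t>\varphi_j\ge w\ge v$ throughout the holding period, and $0<D_{k+1}\le6C_0$.

We claim that on $\{\tau_{k+1}<T\}$,

$$(D_{k+1}/D_k)^{-1/\varepsilon}\le\exp(\xi_{\rho_j}+\beta).\tag{11}$$

If the period ends at $s+r^2\rho_j(B)$, this follows from (10) and $w\le\varphi_j$, because the left side is at most $\exp(\xi_{\rho_j}+O(\sqrt\varepsilon))$. Otherwise the period ends on $\partial O_j$, where $w\le\varphi_j-\eta$. Then $D_{k+1}/D_k\ge1-O(\varepsilon)+\eta/(2C_0)$, so the left side of (11) tends to zero uniformly as $\varepsilon\to0$. The right side stays bounded away from zero. This proves the claim for small $\varepsilon$.

By (8) and (11), the sequence

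$$e^{(\lambda+\beta)k}D_k^{-1/\varepsilon}\mathbf 1_{\{\tau_k<T\}}$$

is a supermartingale. Since $D_k\le\max(D_0,6C_0)$, we get $P(\tau_k<T)\le Ce^{-(\lambda+\beta)k}$. In particular $N$ is finite, and $\{N>k\}=\{\tau_k<T\}$ gives the assertion. □

## 6. A Bound for All Strategies

We now fix a lower system with envelope $w$. Let $U_j$ satisfy (9) for the $j$th chart, and choose $\lambda'\in(0,\lambda)$ with $U_j\le e^{\lambda'}$ for all $j$.

Define a right-continuous chart process $j(t)$ as follows. Start with a chart attaining $w(0,0)$. Whenever $(t,X_t)$ reaches the boundary of the current chart before $T$, switch to a chart attaining $w$ at that point. Each switch raises $\varphi_{j(t)}(t,X_t)$ by at least $\eta$. The finitely many functions $\varphi_j(t,X_t)$ are continuous in $t$, so the switching times cannot accumulate.

Given an arbitrary strategy, let $\hat\theta_t$ be the right-continuous vector of amounts invested in the risky assets. Let $N_t$ count the $k\ge1$ with $\tau_k\le t$ and $\tau_k<T$, so that $N_t+1\le N$. Define the *deficit* and the *mismatch* by

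$$D_t:=\varphi_{j(t)}(t,X_t)-V_t,\qquad y_t:=\sigma^*\big(\delta\varphi_{j(t)}(t,X_t)-\hat\theta_t\big).$$

Note that $D_t\le v(t,X_t)-V_t$, and that $D$ jumps only upward.

**Lemma 6.1.** *Let $h:\mathbb R\to\mathbb R$ be smooth and increasing, with $h'$, $1/h'$, $h''$ and $h'''$ bounded. There is an $n_0$ such that for every real $n\ge n_0$ and every strategy,*

$$\Psi_t:=\exp\big(nh(D_t)+\lambda'N_t\big)\,U_{j(t)}(\zeta_t),\qquad\zeta_t:=\sqrt{nh'(D_t)}\;y_t,$$

*is a local submartingale on $[0,T]$.*

**Proof.** The last factor of $\Psi$ lies in $[1,e^{\lambda'}]$. At a trade, $N_t$ increases and $D$ does not jump, so $\Psi$ does not decrease. At a switch, $nh(D)$ increases by at least $n\eta\inf h'$, which exceeds $\lambda'$ for large $n$. Again $\Psi$ does not decrease.

Between these events, drop the index $j$ and write $\Gamma:=\Gamma\varphi(t,X_t)$ and $q:=nh'(D)$. The constants in $O(\cdot)$ depend neither on $n$ nor on the strategy. From (6) and $d\hat\theta=\operatorname{diag}(\hat\theta)\sigma(dW+\nu\,dt)$ we get

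$$dD=\big(\partial_t\varphi+\tfrac12\operatorname{tr}\Gamma+y\cdot\nu\big)dt+y\cdot dW,$$

$$dy=O(1+|y|)\,dt+\big(\Gamma+O(|y|)\big)dW.$$

The ratio $q/n$ is bounded above and away from zero, and $y=\zeta/\sqrt q$. So the first equation gives

$$\frac{d\,e^{nh(D)}}{e^{nh(D)}}=q\Big[\partial_t\varphi+\tfrac12\operatorname{tr}\Gamma+\tfrac12|\zeta|^2+O\Big(\frac{1+|\zeta|^2}{\sqrt n}\Big)\Big]dt+\sqrt q\,\zeta\cdot dW.$$

The derivatives of $U$ vanish unless $\zeta$ lies in a fixed ball. In that ball $y=O(n^{-1/2})$, and the product rule gives

$$d\zeta=O(\sqrt n)\,dt+\sqrt q\,\big(\Gamma+O(n^{-1/2})\big)dW.$$

Combining the last two formulas, the drift of $e^{nh(D)}U(\zeta)$ is

$$q\,e^{nh(D)}\Big[\partial_t\varphi\,U(\zeta)+L_\Gamma U(\zeta)+O\Big(\frac{1+|\zeta|^2}{\sqrt n}\Big)\Big].$$

The sum of the first two terms in the bracket is bounded below by a positive constant, by (9). It is also at least $\frac12|\zeta|^2-O(1)$. Hence it is at least $c(1+|\zeta|^2)$ for some $c>0$, and the drift is nonnegative for large $n$. □

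A sharply concave choice of $h$ gives a bound on probabilities, and a linear choice gives a bound on utilities.

**Theorem 6.2.** (a) *If $0\le V_0<v(0,0)$, there is a $\lambda''<\lambda$ such that, for all large $n$, every strategy with $V\ge0$ and $N\le n$ satisfies*

$$P\big(V_t<v(t,X_t)\text{ for all }t\le T\big)\ge e^{-\lambda''n}.$$

(b) *If $F$ is bounded and $F\ge v(\vartheta,X_\vartheta)$ for some stopping time $\vartheta\le T$, then $\liminf_{K\to\infty}c_K(F)\ge v(0,0)$.*

**Proof.** For (a), choose a lower system with $D_0=w(0,0)-V_0>0$. Let $C_0$ bound all the $|\varphi_j|$, so that $D\le C_0$. Take $\varepsilon>0$ with $\lambda'':=\lambda'+2\varepsilon<\lambda$. Choose $h$ as in Lemma 6.1 with

$$h(0)=-\lambda,\qquad h(D_0)=-\varepsilon,\qquad h(C_0)\le0.$$

Let $\vartheta$ be the first time at which $D\le0$, or $T$ if there is none. The process $\Psi$ is bounded, so Lemma 6.1 gives

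$$e^{-\varepsilon n}\le E\{\Psi_\vartheta\}\le e^{\lambda'n}\big(P(D_\vartheta>0)+e^{-\lambda n}\big).$$

Thus $P(D_\vartheta>0)\ge e^{-\lambda''n}$ for large $n$. On this event $D$ is positive throughout $[0,T]$, which proves (a).

For (b), take any lower system and apply Lemma 6.1 with $h(D)=D$ and $n=K$. Consider a strategy feasible in $\mathcal P_K$ with finite value. For every stopping time $s\le T$, Jensen's inequality and the supermartingale property of $V$ under $\tilde P$ give

$$E\{e^{-KV_T}|\mathcal F_s\}=\tilde E\big\{e^{-KV_T+\nu\cdot(\tilde W_T-\tilde W_s)-|\nu|^2(T-s)/2}\big|\mathcal F_s\big\}\ge e^{-KV_s-|\nu|^2T/2}.$$

It follows that

$$\Psi_s\le e^{|\nu|^2T/2}\,e^{Kv(s,X_s)}\,E\{e^{-KV_T+\lambda N}|\mathcal F_s\}.$$

Hence the variables $\Psi_s$ are uniformly integrable, and $\Psi$ is a submartingale. Taking $s=\vartheta$, we obtain

$$e^{Kw(0,0)}\le E\{\Psi_\vartheta\}\le e^{|\nu|^2T/2}E\{e^{K(F-V_T)+\lambda N}\}.$$

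So $\liminf c_K(F)\ge w(0,0)$, and Theorem 4.3 completes the proof. □

## 7. The Pricing Theorem

We combine the two bounds in a form that will also apply to general path-dependent claims.

**Lemma 7.1.** *Let $F\ge0$ be bounded. Let $v^\pm$ solve (7) with terminal values $f^\pm$, where $f^+\ge0$. Suppose there is a stopping time $\vartheta\le T$ with*

$$v^-(\vartheta,X_\vartheta)\le F\le v^+(\vartheta,X_\vartheta),\qquad v^-(\vartheta,X_\vartheta)\le0\ \text{ on }\{\vartheta<T\}.$$

*Then $\pi_\lambda(F)$ and all limit points of $c_K(F)$ lie in $[v^-(0,0),v^+(0,0)]$. Moreover $e^{\lambda n}p_n(V_0)$ tends to $0$ if $V_0>v^+(0,0)$, and to $\infty$ if $0\le V_0<v^-(0,0)$.*

**Proof.** Let $V_0>v^+(0,0)$. Take the strategy of Theorem 5.1 for $v^+$ and liquidate it at $\vartheta$. Lemma 4.1 gives $v^+\ge0$, so this strategy is feasible in $\mathcal P_\lambda$. By (2), $e^{\lambda n}p_n(V_0)\to0$. Started from zero capital, the same strategy gives

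$$c_K(F)\le V_0+K^{-1}\log E\{e^{\lambda N}\}.$$

Now let $0\le V_0<v^-(0,0)$. If $0\le V_t<v^-(t,X_t)$ for all $t$, then $\vartheta=T$ and $V_T<F$. So Theorem 6.2(a) gives $e^{\lambda n}p_n(V_0)\to\infty$. If $V_0$ were feasible in $\mathcal P_\lambda$, then (2) would give $e^{\lambda n}p_n(V_0)\le E\{e^{\lambda N}\}$, a contradiction. The lower bound on $c_K(F)$ is Theorem 6.2(b). □

**Theorem 7.2.** *For any number of assets and every $\lambda>0$, a nonnegative claim $F=f(X_T)$ of finite type has the $\lambda$-price $v(0,0)$, where $v$ solves (7) with $f$ taken nonnegative.*

**Proof.** Apply Lemma 7.1 with $f^\pm=f$ and $\vartheta=T$. □

In particular $c_K(0)\to0$, so the utility indifference price also converges to $v(0,0)$.

As $\lambda\downarrow0$, this price decreases to the Black-Scholes price $\tilde E\{F\}$. It is at least $\tilde E\{F\}$ because $V$ is a $\tilde P$-supermartingale. For the converse we may assume that $f$ is smooth with bounded derivatives. Let $\varphi$ be the Black-Scholes value function plus $\varepsilon(T-t)$. With $z=0$, the relative drift of $e^\xi$ is $\frac12|\Gamma\varphi\,W|^2-\varepsilon$. Stopping at the exit from a small ball, or at time one if that is earlier, shows that $(\varphi,\Sigma)$ is an upper chart for small $\lambda$.

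## 8. Martingale Measures

From now on $d=1$ and $\sigma>0$. Let $\Omega$ be the space of continuous paths on $[0,T]$ starting at $0$, with the uniform norm. Let $\mathcal Q_\lambda$ be the set of laws of $Y$ on $\Omega$ under which $Z_0e^Y$ is a martingale and $\langle Y\rangle$ is absolutely continuous with

$$a_-(\lambda)\sigma^2\le\frac{d\langle Y\rangle_t}{dt}\le a_+(\lambda)\sigma^2.$$

This set is weakly compact. Indeed, the pairs $(Y,\langle Y\rangle)$ are tight by Kolmogorov's criterion. The bounds on $\langle Y\rangle$ pass to weak limits, as does the martingale property of $M:=Y+\frac12\langle Y\rangle$ and of $M^2-\langle Y\rangle$.

By Theorem 3.2, equation (7) is now the Bellman equation for controlling the variance within this band. The value function of that control problem is a bounded continuous viscosity solution, cf. [11, Chapter V]. By uniqueness,

$$v(t,x)=\sup_{Q\in\mathcal Q_\lambda}E_Q\Big\{f\Big(x+\int_t^TA(s)\,dY_s\Big)\Big\},\qquad 0\le t\le T.\tag{12}$$

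**Theorem 8.1.** *Let $d=1$ and $F=\Phi(Y)$, where $\Phi\ge0$ is bounded and uniformly continuous on $\Omega$. For every $\lambda>0$, the claim $F$ has the $\lambda$-price*

$$\max\{E_Q\{\Phi\}\mid Q\in\mathcal Q_\lambda\}.$$

**Proof.** The maximum $\Pi$ is attained by compactness. Let $\Phi\le C$ and $0<\varepsilon<\frac12$. Choose $r>0$ such that $\Phi$ differs by at most $\varepsilon$ on paths at distance at most $2r$.

Call a path *calm* if its oscillation is at most $r/4$ on every interval of length $3T/k$. By tightness, we can fix $k$ so that calm paths have probability at least $1-\varepsilon$ under every $Q\in\mathcal Q_\lambda$. Put $t_i:=iT/k$.

For $1\le i\le k$, let $A_i$ be smooth and nonincreasing, equal to $1$ before $t_{i-1}$ and to $0$ after $t_i$. Let $A_{k+1}\equiv1$, and set $X^0\equiv0$. For $1\le i\le k$, the statistic $X^i$ is constant after $t_i$, with value a weighted average of $Y$ over $[t_{i-1},t_i]$. Also $X^{k+1}=Y$.

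With $x^0:=0$, let $f_0(x)$ be the value of $\Phi$ on the polygonal path through the points $(t_i,x^i)$, $0\le i\le k$. Let $\chi(x)\in[0,1]$ be a Lipschitz function of $\max_{0\le i<k}|x^{i+2}-x^i|$, equal to $0$ when this maximum is at most $r/4$ and to $1$ when it is at least $r/2$. Define

$$f^\pm:=f_0\pm(\varepsilon+2C\chi).$$

Let $\vartheta$ be the first time $t$ such that $t\in[t_i,t_{i+1}]$ and $|Y_t-X^i_t|\ge r$ for some $i<k$, or $T$ if there is none.

If $\vartheta=T$, the polygonal path is within $2r$ of $Y$, so that $f^-(X_T)\le F\le f^+(X_T)$.

If $\vartheta<T$, with corresponding index $i$, then $X^{i+2}_\vartheta=Y_\vartheta$ and so $|X^{i+2}_\vartheta-X^i_\vartheta|\ge r$. Along a calm continuation in (12), $X^i$ does not move and $X^{i+2}$ ends within $r/4$ of its present value. Thus $\chi=1$ at $T$ with probability at least $\frac12$ under every $Q$. This gives

$$v^+(\vartheta,X_\vartheta)\ge C\ge F,\qquad v^-(\vartheta,X_\vartheta)\le0.$$

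The hypotheses of Lemma 7.1 are therefore satisfied. On calm paths $\vartheta=T$ and $\chi(X_T)=0$, so $|f^\pm(X_T)-\Phi|\le2\varepsilon$. On all paths this difference is at most $3C+\varepsilon$. By (12), $|v^\pm(0,0)-\Pi|\le(3C+3)\varepsilon$. Now let $\varepsilon\to0$. □

**Corollary 8.2.** *Let $d=1$ and let $F$ be a European call or put with strike $S>0$. Then $\pi_\lambda(F)$ is the Black-Scholes price at volatility $\sigma\sqrt{a_+(\lambda)}$. If $V_0$ is the Black-Scholes price at a volatility $\sigma_{\rm imp}>\sigma$, then*

$$\lim_{n\to\infty}\frac1n\log p_n(V_0)=-J\Big(\frac{\sigma_{\rm imp}^2}{\sigma^2}\Big).$$

**Proof.** Theorem 8.1 applies to the put. Under $Q\in\mathcal Q_\lambda$, $Z_T$ is a geometric Brownian martingale stopped at a time not exceeding $a_+(\lambda)\sigma^2T$. By convexity of the payoff, the maximum is attained at the constant variance $a_+(\lambda)\sigma^2$.

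The Black-Scholes price increases strictly with volatility. So the $\lambda$-price is below $V_0$ when $\lambda<J(\sigma^2_{\rm imp}/\sigma^2)$ and above $V_0$ when $\lambda>J(\sigma^2_{\rm imp}/\sigma^2)$. Definition 2.1(b) gives the limit.

For the call, add one share to a superhedge $V$ of the put and borrow $S$. This requires no further trades. The new wealth $V+Z-S$ is nonnegative, since $V_t\ge\tilde E\{(S-Z_T)^+|\mathcal F_t\}\ge S-Z_t$. Put-call parity and (2) then give both upper bounds. For the lower bounds, apply Theorem 8.1 to $\min(F,C)$, evaluate at the constant variance $a_+(\lambda)\sigma^2$, and let $C\to\infty$. □

For example, an option sold at volatility 22% when the true volatility is 20% has exponent $J(1.21)\approx0.026$ per trade. Near $a=1$ we have $J(a)\sim\frac34(a-1)^2$. This is three times the specific relative entropy $\frac12(a-1-\log a)$ that appears for equidistant dates in [6, 9].

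Finally we return to the dual of $L^\infty$. Let $\mathcal G$ be the linear space of terminal gains of strategies with $V_0=0$ for which $N$ and $V$ are bounded. In analogy with [18], a *finitely additive martingale measure* is a positive $\bar Q\in(L^\infty(\mathcal F_T,P))^*$ of mass one that vanishes on $\mathcal G$. Such a measure gives no mass to $P$-null sets.

**Theorem 8.3.** *Let $d=1$. For every $Q\in\mathcal Q_\lambda$ there is a finitely additive martingale measure $\bar Q$ with $\langle\bar Q,\Phi(Y)\rangle=E_Q\{\Phi\}$ for all bounded uniformly continuous $\Phi$. If $Q$ is singular with respect to the law of $Y$ under $P$, then $\bar Q$ is purely finitely additive.*

**Proof.** For $F\in L^\infty$, put

$$\pi_\infty(F):=\inf\{x\mid x+g\ge F\text{ for some }g\in\mathcal G\}.$$

This functional is sublinear, and it lies between $\tilde E\{F\}$ and $\operatorname{ess\,sup}F$.

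If $x+g\ge\Phi(Y)\ge0$, the associated wealth is a nonnegative $\tilde P$-martingale, so the strategy is feasible in $\mathcal P_\lambda$. Theorem 8.1 gives $E_Q\{\Phi\}\le\pi_\infty(\Phi(Y))$. By adding constants, this holds for $\Phi$ of any sign.

Thus $\Phi(Y)\mapsto E_Q\{\Phi\}$ is a well-defined linear functional dominated by $\pi_\infty$. Let $\bar Q\le\pi_\infty$ be a Hahn-Banach extension to $L^\infty$. The domination shows that $\bar Q$ is positive, has mass one and vanishes on $\mathcal G$.

By [22], $\bar Q$ is the sum of a countably additive part with density $\hat y\ge0$ and a positive purely finitely additive part. Hence $E\{\hat y\,\Phi(Y)\}\le E_Q\{\Phi\}$ for all bounded uniformly continuous $\Phi\ge0$. The image of $\hat y\,dP$ under $Y$ is therefore dominated by $Q$. It is also absolutely continuous with respect to the law of $Y$. If $Q$ is singular, it must vanish. □

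The price in Theorem 8.1 is thus attained by a finitely additive martingale measure. For a put that measure can be taken purely finitely additive, and on uniformly continuous claims it is the Black-Scholes law with the wrong volatility $\sigma\sqrt{a_+(\lambda)}$. Its singular character has a concrete meaning. Over finitely many trades the true model can imitate the variance $a\sigma^2$, at a cost in probability of $e^{-J(a)}$ per trade. A writer with $E\{e^{\lambda N}\}<\infty$ must charge for exactly those variances with $J(a)\le\lambda$.

For $d\ge2$ we have characterized the price by (7), but we have not shown that it is a maximum over martingale measures. Such a representation would follow from convexity of $G_\lambda$, which we leave open.
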